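\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}[mytheo]{Lemma}
\newtheorem{mycoro}[mytheo]{Corollary}
\newtheorem{mypropo}[mytheo]{Proposition}
\theoremstyle{remark}
\newtheorem{myrem}[mytheo]{Remark}
\numberwithin{equation}{section}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Rank of sparse random matrices with an arbitrary bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52}
\keywords{random matrices, rank, sparse perturbations}

\begin{abstract}
Let $B$ be an arbitrary $n\times n$ matrix over a field, and alter each entry independently with probability $p\le 1/2$, by a prescribed nonzero amount. We determine the typical rank of the resulting matrix up to an error $O(\sqrt N\log^{3/2}N)$, where $N\asymp pn^2$ is large. The answer is a two-variable min--max formula. It depends on $B$ only through the expected ranks of its random submatrices, and for $B=0$ it is the Karp--Sipser formula. It follows that, up to the same error, a diagonal $B$ gives the smallest rank among all $B$ of a given rank. In characteristic zero, when $pn-\frac12\log n-\log\log n\to\infty$, we find the corank exactly with probability tending to one. It is the larger of the nullities of the unaltered rows and of the unaltered columns of $B$.
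\end{abstract}

\maketitle

\section{Introduction}\label{Intro}

Let $M_n$ be an $n\times n$ matrix with independent discrete entries. Since the work of Koml\'os \cite{Ko}, a guiding principle has been that $M_n$ loses rank only for simple reasons. For i.i.d.\ real entries with a fixed finitely supported law, this has been confirmed through the results of Tikhomirov \cite{Ti}, of Jain, Sah and Sawhney \cite{JSS}, and of Hu, Song and Wu \cite{HSW}. For sparse Bernoulli matrices above the invertibility threshold, it was confirmed by Basak and Rudelson \cite{BR}, Litvak and Tikhomirov \cite{LT}, and Huang \cite{Hu}.

Song \cite{So} considered entries of the form $\eta=\delta\xi+b$. Here $\delta$ is Bernoulli$(p)$, the variable $\xi$ has a fixed finite support, and the real number $b$ is the \emph{bias}. For $C\log n/n\le p\le 1/C$, Song's theorem gives the singularity probability as
\[
(2+o(1))\,n\,\Pp(\eta=0)^n+(1+o(1))\,n(n-1)\,\Pp(\eta=\eta')^n,
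\]
where $\eta'$ is an independent copy of $\eta$. The bias thus changes the mechanism. If $b=0$, one row missed by the noise makes the matrix singular, while if $b\ne0$ it takes two.

A constant bias is a deterministic matrix of rank one. This suggests the following question.
\begin{quote}
\emph{If the bias may vary from entry to entry, which of its features determine the rank of the random matrix, and how?}
\end{quote}

Without a bias, the rank is well understood. For $p=d/n$ with $d$ fixed, it is given to first order by the formula of Karp and Sipser \cite{KS} for the matching number. See Bordenave, Lelarge and Salez \cite{BLS} for real symmetric matrices, and Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien \cite{CEGHR} and van der Hofstad, M\"uller and Zhu \cite{HMZ} for arbitrary fields. Glasgow, Kwan, Sah and Sawhney \cite{GKSS} described the real rank of the $0/1$ model exactly. For $pn\ge c\log n$ with $c>1/2$, Addario-Berry and Eslava \cite{AE} showed that zero rows and columns account for the whole real corank of a Bernoulli matrix, following the work of Costello and Vu \cite{CV} on the symmetric case. Arbitrary deterministic shifts have also been studied, for instance in \cite[Theorem 1.4]{BVW} and \cite{SSZ}, but at densities where the perturbed matrix typically has full rank. We are not aware of an earlier determination of the rank for a general bias below such densities.

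We use the following model. Fix a field $\mathbb F$, a matrix $B=(b_{ij})\in\mathbb F^{n\times n}$, and elements $\xi_{ij}\in\mathbb F\setminus\{0\}$. Let $\delta_{ij}$ be independent Bernoulli$(p)$ variables with $0<p\le1/2$, and set
\begin{equation}\label{model}
M_n=(\delta_{ij}\xi_{ij}+b_{ij})_{i,j\le n},\qquad d=-n\log(1-p),\qquad N=dn.
\end{equation}
Then $pn\le d\le 2pn$, so $N$ is comparable to the expected number of altered entries. By conditioning, our results also cover random nonzero $\xi_{ij}$ that are independent of the array $(\delta_{ij})$.

The feature of $B$ that matters is its \emph{rank profile}
\[
\rho_B(\alpha,\beta)=\frac1n\,\E\rank B_{I,J},\qquad \alpha,\beta\in[0,1],
\]
where each row belongs to $I$ with probability $\alpha$ and each column belongs to $J$ with probability $\beta$, all independently. Define
\begin{equation}\label{formula}
\begin{aligned}
F_B(x,y)&=2-e^{-dx}-e^{-dy}-dxy+\rho_B(e^{-dx},e^{-dy}),\\
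\Phi_B(d)&=\min_{0\le x\le1}\ \max_{0\le y\le 1}F_B(x,y).
\end{aligned}
\end{equation}

\begin{mytheo}\label{A}
There is an absolute constant $C_{\ref{A}}$ with the following property. Let $M_n$ be as in \eqref{model}, over any field, with $p\le1/2$ and $N\ge3$. Then, with probability at least $1-N^{-10}$,
\[
\bigl|\rank M_n-n\Phi_B(d)\bigr|\le C_{\ref{A}}\sqrt N\log^{3/2}N .
\]
The same bound holds for $|\E\rank M_n-n\Phi_B(d)|$.
\end{mytheo}

For fixed $d$ the error is $O(\sqrt n\log^{3/2}n)$, uniformly in the field, the bias and the values $\xi_{ij}$. Taking $B=0$ recovers the formula in \cite[Example 1.4]{CEGHR}, with a rate. If $B$ is block diagonal with constant nonzero $k\times k$ blocks, then $\rho_B=k^{-1}(1-(1-\alpha)^k)(1-(1-\beta)^k)$, and the formula is again explicit. It also identifies the least favourable bias of each rank.

\begin{mycoro}\label{Cor}
If $\rank B=\theta n$, then
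\[
\Phi_B(d)\ge\min_{0\le x\le1}\max_{0\le y\le1}\bigl\{2-e^{-dx}-e^{-dy}-dxy+\theta e^{-d(x+y)}\bigr\},
\]
with equality when $B$ is diagonal. Hence, under the assumptions of Theorem~\ref{A} and up to an error $O(\sqrt N\log^{3/2}N)$, a diagonal bias minimizes $\E\rank M_n$ among biases of the same rank.
\end{mycoro}

\begin{myrem}
It is not enough to know the linear relations among the rows of $B$ and those among its columns. Let $B=A\oplus0$, where $A$ has order $\theta n$ and $0<\theta<1$. If $A$ is the identity, the profile is $\theta\alpha\beta$. If all minors of $A$ are nonzero, the profile tends to $\theta\min(\alpha,\beta)$. These two biases have the same left and right kernels. Yet by \eqref{formula} the limits of $n^{-1}\rank M_n$ are, for small fixed $d$,
\[
\theta+(1-\theta)^2d+O(d^2)\qquad\text{and}\qquad\theta+(1-\theta)d+O(d^2).
\]
\end{myrem}

Call a row or column \emph{untouched} if all its $\delta_{ij}$ vanish. The expected number of untouched rows is $ne^{-d}$, which falls below the error in Theorem~\ref{A} when $d$ is about $\frac12\log n$. At that point an exact description takes over. Let $I_0$ and $J_0$ be the sets of untouched rows and columns, and put
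\[
\nu_{\rm row}=|I_0|-\rank B_{I_0,[n]},\qquad \nu_{\rm col}=|J_0|-\rank B_{[n],J_0}.
\]

\begin{mytheo}\label{B}
There is an absolute constant $C_{\ref{B}}$ with the following property. Let $M_n$ be as in \eqref{model}, over a field of characteristic zero, with $p\le 1/2$. Then
\[
\Pp\bigl(\corank M_n\ne\max(\nu_{\rm row},\nu_{\rm col})\bigr)\le C_{\ref{B}}\bigl(\sqrt n\,de^{-d}+d^{-1/2}\bigr).
\]
The right side tends to zero if $pn-\frac12\log n-\log\log n\to\infty$.
\end{mytheo}

\begin{myrem}
The constant $\frac12$ cannot be lowered even for $B=0$; see \cite{AE}. If $B$ has rank $k$, and any $k$ of its rows and any $k$ of its columns are independent, the corank in Theorem~\ref{B} is $(\max(|I_0|,|J_0|)-k)_+$. The two cases of \cite{So} correspond to $k=0$ and $k=1$. When $pn=\log n+c$, the sizes $|I_0|$ and $|J_0|$ are asymptotically independent Poisson variables of mean $\mu=e^{-c}$. So for a constant real bias $b$, the probability of invertibility tends to $e^{-2\mu}$ if $b=0$ and to $(1+\mu)^2e^{-2\mu}$ if $b\neq0$. Theorem~\ref{B} concerns typical behaviour, and does not give the asymptotics of very small singularity probabilities as in \cite{So}.
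\end{myrem}

There are two main difficulties. The first is that $B$ may be dense and has no symmetry. There is no local tree structure to exploit, and no natural way to pass from dimension $n$ to $n+1$ as in \cite{CEGHR}. We keep $n$ fixed and add the noise gradually. The second is that the resulting variational problem is not convex, so the error term of the interpolation has no sign. We control it by following an entire connected set of parameters $(x,y)$ and using a separation argument in the plane.

\textbf{Organization of this paper.} Section~\ref{Sketch} fixes notation and outlines the argument. Section~\ref{Prelim} collects the algebraic and probabilistic tools. Section~\ref{Generic} proves the min--max formula by passing to generic noise, and Section~\ref{Relations} studies the supports of linear relations. The main results are deduced in Section~\ref{Main}.

\section{Notation and Proof sketch}\label{Sketch}

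\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $H_{I,J}$ for the submatrix of $H$ with rows in $I$ and columns in $J$. The letters $C,c$ denote positive absolute constants. We put $q=p/(1-p)$, so that $q\le 2p\le1$ and $nq\le2d$.

For an $n\times n$ matrix $H$ over a field and $S,T\subset[n]$, define the \emph{pinned rank}
\[
r_H(S,T)=|S|+|T|+\rank H_{S^c,T^c}.
\]
Let $X_H(S,T)$ be the union of the supports of all vectors $v$ with $v_T=0$ and $(Hv)_{S^c}=0$, and let $Y_H(S,T)=X_{H^{\top}}(T,S)$. Thus $X_H$ indexes the columns of $H_{S^c,T^c}$ that lie in the span of its other columns, and $Y_H$ does the same for rows.

Let $(S_s)_{s\ge0}$ and $(T_t)_{t\ge0}$ be independent increasing random subsets of $[n]$, which each index joins at an independent exponential time of rate $1$. We call them the \emph{pins}. They are independent of everything else, and $\E_{\rm pin}$ averages over them alone. Set $\psi_H(s,t)=\E_{\rm pin}\,r_H(S_s,T_t)$. Then
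\begin{equation}\label{psiB}
nF_B(x,y)=\psi_B(dx,dy)-ndxy .
\end{equation}

Let $z_{ij}$ be independent indeterminates. For $G\subset[n]^2$, let $B^G$ be the matrix with entries $b_{ij}+z_{ij}\one_{(i,j)\in G}$, over the field of rational functions in the $z_{ij}$. We abbreviate $r_{B^G}$ to $r_G$, and likewise for $X$, $Y$ and $\psi$. The generic version of $M_n$ is $\widetilde M_n=(\delta_{ij}z_{ij}+b_{ij})$, a mixed matrix in the terminology of \cite{Mu}.

\subsection{Proof sketch}
Pinning coordinates in order to remove short linear relations is an idea from \cite{CEGHR}, and both rows and columns are pinned in \cite{HMZ}. We first use a small number of pins in this way to replace $M_n$ by $\widetilde M_n$.

A new generic entry at $(i,j)$ raises the pinned rank exactly when pinning row $i$ would raise it and pinning column $j$ would raise it too. If fluctuations are ignored, the expected pinned rank at noise level $\tau$ therefore solves $n\,\partial_\tau\psi=\partial_s\psi\,\partial_t\psi$. A nonlinearity of this kind appears in Mourrat's Hamilton--Jacobi approach to bipartite spin glasses \cite{Mo}. It is neither convex nor concave, and in general neither is the initial condition $\psi_B$. The equation serves only as motivation.

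The proof is an interpolation in the spirit of Guerra \cite{Gu}, in which pins are traded for noise. It produces a function $\Psi(\tau,x,y)$ that equals $nF_B(x,y)$ at $\tau=0$, equals $\E\rank\widetilde M_n$ at $\tau=d$, and satisfies
\[
\partial_\tau\Psi=n\,\E(\hat x-x)(\hat y-y),\qquad \hat x=|X|/n,\quad \hat y=|Y|/n .
\]
For the upper bound we fix $x$ and take a soft maximum over $y$. For the lower bound we minimize $\Psi$ over a connected set $\Gamma$ joining the corners $(0,1)$ and $(1,0)$ of the unit square. Suppose that $(\hat x-x)(\hat y-y)$ were substantially negative at the minimizer. Then $\Psi$ would be smaller still on two segments issuing from $(\hat x,\hat y)$ that separate these corners. This is impossible because $\Gamma$ must cross them. The argument needs no concentration of $\hat x$ or $\hat y$.

For Theorem~\ref{B}, we show that every minimal dependent set of rows is either contained in $I_0$ or has linear size, and similarly for columns. An argument going back to Koml\'os then shows that long relations are unlikely to occur on both sides at once.

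\section{Preliminaries}\label{Prelim}

\subsection{The pinned rank}
We write $S+i$ for $S\cup\{i\}$, and set
\[
\Delta^H_{ij}(S,T)=r_H(S+i,T+j)-r_H(S+i,T)-r_H(S,T+j)+r_H(S,T).
\]

\begin{mylem}\label{pin}
The following hold for all $H,G,S,T,i,j$.
\begin{enumerate}
\item[(a)] $r_H(S+i,T)-r_H(S,T)=\one_{i\in Y_H(S,T)}$ and $r_H(S,T+j)-r_H(S,T)=\one_{j\in X_H(S,T)}$.
\item[(b)] The set $X_H$ increases with $S$ and decreases with $T$. The set $Y_H$ decreases with $S$ and increases with $T$. In particular $\Delta^H_{ij}\ge0$.
\item[(c)] $r_{G\cup\{(i,j)\}}(S,T)-r_G(S,T)=\one_{i\in Y_G(S,T)}\one_{j\in X_G(S,T)}$.
\end{enumerate}
\end{mylem}

\begin{proof}
Deleting a row or column preserves the rank if it lies in the span of the others, and lowers the rank by one otherwise. This gives (a). In the definition of $X_H$, enlarging $S$ removes constraints on $v$ and enlarging $T$ adds constraints. This gives (b).

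In (c), both sides vanish if $i\in S$ or $j\in T$. Otherwise let $A$ and $A^+$ be the submatrices of $B^G$ and $B^{G\cup\{(i,j)\}}$ on $S^c\times T^c$, and let $A^-$ be $A$ without row $i$ and column $j$. A minor of $A^+$ through $(i,j)$ is affine in $z_{ij}$, and its slope is, up to sign, the corresponding minor of $A^-$. Hence
\[
\rank A^+=\max(\rank A,\,1+\rank A^-).
\]
This also holds when $(i,j)\in G$ and $A^+=A$. So the increment is $1$ if $\rank A^-=\rank A$, and $0$ otherwise. This equality forces $i\in Y_G$ and $j\in X_G$. Conversely, deleting a row $i\in Y_G$ changes neither the rank nor the kernel of $A$, and then deleting a column $j\in X_G$ again preserves the rank.
\end{proof}

For any function $\phi$ on subsets of $[n]$ we have $\frac{\mathrm d}{\mathrm ds}\E\phi(S_s)=\sum_i\E[\phi(S_s+i)-\phi(S_s)]$, and similarly for $T_t$. Therefore
\begin{equation}\label{derivs}
\partial_s\psi_H=\E_{\rm pin}|Y_H|,\qquad \partial_t\psi_H=\E_{\rm pin}|X_H|,\qquad \partial_s\partial_t\psi_H=\sum_{i,j}\E_{\rm pin}\Delta^H_{ij},
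\end{equation}
where the right sides are evaluated at $(S_s,T_t)$.

\subsection{Concentration}

\begin{mylem}\label{conc}
There is an absolute constant $C_{\ref{conc}}\ge1$ such that the following hold for $N\ge3$ and $L:=C_{\ref{conc}}\sqrt{N\log N}$.
\begin{enumerate}
\item[(a)] Let $Z$ be a function of finitely many independent Bernoulli variables whose means sum to at most $3N$. If changing one variable changes $Z$ by at most $1$, then $\Pp(|Z-\E Z|>L)\le N^{-10}$.
\item[(b)] Fix $H$, $T$ and $0\le s\le s'\le d$. With probability at least $1-N^{-10}$,
\[
\Bigl|r_H(S_{s'},T)-r_H(S_s,T)-\int_s^{s'}|Y_H(S_u,T)|\,\mathrm du\Bigr|\le L .
\]
The same holds with the roles of rows and columns exchanged.
\end{enumerate}
\end{mylem}

\begin{proof}
(a) The Doob martingale of $Z$ has increments bounded by $1$, and their conditional variances sum to at most $3N$. Freedman's inequality \cite{Fr} bounds the probability by $2\exp(-L^2/(2L+6N))$.

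(b) By Lemma~\ref{pin}(a), $u\mapsto r_H(S_u,T)$ is a counting process with intensity $|Y_H(S_u,T)|\le n$. Let $Z$ be its increment over $[s,s']$, and let $\Lambda\le N$ be the integral of the intensity. The exponential martingale gives $\E\exp(\lambda Z-(e^\lambda-1)\Lambda)=1$. Hence $\E e^{\lambda(Z-\Lambda)}\le e^{\lambda^2N}$ for $|\lambda|\le1$. Apply Markov's inequality with $\lambda=\pm\sqrt{(\log N)/N}$.
\end{proof}

We shall also use Harris's inequality \cite{Ha}: an increasing function and a decreasing function of independent Bernoulli variables have nonpositive covariance.

\subsection{Anti-concentration}

\begin{mylem}\label{anti}
Let $a_1,\dots,a_k\in\mathbb F\setminus\{0\}$ and $w\in\mathbb F$, and let $\delta_1,\dots,\delta_k$ be independent Bernoulli$(p)$ variables with $p\le1/2$.
\begin{enumerate}
\item[(a)] If $k\ge1/(12q)$, then $\Pp(\sum_i\delta_ia_i=w)\le39/40$.
\item[(b)] If $\mathbb F$ has characteristic zero, then $\Pp(\sum_i\delta_ia_i=w)\le C/\sqrt{pk}$.
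\end{enumerate}
\end{mylem}

\begin{proof}
(a) By conditioning we may assume that $k=\lceil1/(12q)\rceil$, so $1/12\le kq\le13/12$. With probability $(1+q)^{-k}$ all $\delta_i$ vanish, and the sum is zero. With probability $kq(1+q)^{-k}$ exactly one $\delta_i$ equals $1$, and the sum is nonzero. Both probabilities are at least $e^{-13/12}/12>1/40$.

(b) For real $a_i$ this is the Kolmogorov--Rogozin inequality \cite{Ro}. In general, embed the $\mathbb Q$-span of $a_1,\dots,a_k,w$ into $\mathbb R$ by a $\mathbb Q$-linear map.
\end{proof}

\section{Generic noise}\label{Generic}

Throughout this section $\mathbb F$ is arbitrary, $N\ge3$, and $L$ is as in Lemma~\ref{conc}.

\subsection{Reduction to indeterminates}

\begin{mypropo}\label{replace}
We have $0\le\E\rank\widetilde M_n-\E\rank M_n\le3\sqrt N$.
\end{mypropo}

\begin{proof}
Specializing indeterminates cannot raise the rank, which gives the first inequality. For $u\in[0,1]$, let $H_u$ have independent entries, equal to $b_{ij}$, $b_{ij}+\xi_{ij}$ and $b_{ij}+z_{ij}$ with probabilities $1-p$, $pu$ and $p(1-u)$. Put $g(u,s,t)=\E\psi_{H_u}(s,t)$. Let $H^{ij}(w)$ be $H_u$ with its $(i,j)$ entry replaced by $b_{ij}+w$. Then
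\[
-\partial_ug=p\sum_{i,j}\E\bigl[r_{H^{ij}(z_{ij})}(S_s,T_t)-r_{H^{ij}(\xi_{ij})}(S_s,T_t)\bigr].
\]
We claim that for all $S,T$,
\begin{equation}\label{drop}
r_{H^{ij}(z_{ij})}(S,T)-r_{H^{ij}(\xi_{ij})}(S,T)\le\Delta_{ij}^{H^{ij}(0)}(S,T).
\end{equation}
The left side is $0$ or $1$ and the right side is nonnegative, so suppose that the left side is $1$. Then $i\notin S$ and $j\notin T$. Write $A(w)=H^{ij}(w)_{S^c,T^c}$ and $k=\rank A(\xi_{ij})$. Some minor of $A(w)$ of order $k+1$ is a nonzero multiple of $w-\xi_{ij}$. Since $\xi_{ij}\ne0$, it follows that $\rank A(0)=k+1$. The slope of this minor is, up to sign, a nonzero minor of order $k$ avoiding row $i$ and column $j$. Deleting row $i$, column $j$, or both from $A(0)$ leaves a submatrix of $A(\xi_{ij})$ containing that minor, so all three matrices have rank $k$. The right side of \eqref{drop} is therefore $k-k-k+(k+1)=1$, as claimed.

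The $(i,j)$ entry of $H_u$ equals $b_{ij}$ with probability $1-p$, independently of everything else, and $\Delta_{ij}\ge0$ always. Hence \eqref{drop} and \eqref{derivs} give
\[
-\partial_ug\le q\,\partial_s\partial_tg .
\]
Since $0\le\partial_tg\le n$, the average of $\partial_s\partial_tg$ over $(s,t)\in[0,\varepsilon]^2$ is at most $n/\varepsilon$. So the average of $g(0,s,t)-g(1,s,t)$ over this square is at most $qn/\varepsilon$. On the other hand, \eqref{derivs} gives
\[
g(0,s,t)\ge\E\rank\widetilde M_n,\qquad g(1,s,t)\le\E\rank M_n+n(s+t).
\]
Thus $\E\rank\widetilde M_n-\E\rank M_n\le qn/\varepsilon+n\varepsilon$. Take $\varepsilon=\sqrt q$ and use $qn^2\le2N$.
\end{proof}

\subsection{The interpolation}
Let $(G_\tau)_{0\le\tau\le d}$ be the increasing random subset of $[n]^2$ which each position joins at an independent exponential time of rate $1/n$. Since $1-e^{-d/n}=p$, the matrix $B^{G_d}$ has the law of $\widetilde M_n$. We always write $D=d-\tau$. For $x,y\in[0,1]$ define
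\[
f_G(\tau,x,y)=\psi_G(Dx,Dy)-nDxy,\qquad \Psi(\tau,x,y)=\E f_{G_\tau}(\tau,x,y).
\]
These functions are smooth, and by \eqref{psiB},
\begin{equation}\label{ends}
f_\emptyset(0,x,y)=nF_B(x,y),\qquad f_G(d,x,y)=\rank B^G .
\end{equation}
Put
\[
\hat x=\frac{|X_G(S_{Dx},T_{Dy})|}n,\quad \hat y=\frac{|Y_G(S_{Dx},T_{Dy})|}n,\quad \bar x=\E_{\rm pin}\hat x,\quad \bar y=\E_{\rm pin}\hat y .
\]
From \eqref{derivs} we obtain
\begin{equation}\label{df}
\partial_yf_G=nD(\bar x-x),\qquad \partial_\tau f_G=n(xy-x\bar y-y\bar x).
\end{equation}
By Lemma~\ref{pin}(c), the increments $h_{ij}=f_{G\cup\{(i,j)\}}-f_G$ satisfy
\begin{equation}\label{jump}
0\le h_{ij}\le1,\qquad \frac1n\sum_{i,j}h_{ij}=n\,\E_{\rm pin}[\hat x\hat y].
\end{equation}
Taking $G=G_\tau$ and adding the contributions of \eqref{df} and \eqref{jump}, we find
\begin{equation}\label{dPsi}
\partial_\tau\Psi(\tau,x,y)=n\,\E\bigl[(\hat x-x)(\hat y-y)\bigr].
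\end{equation}
Both bounds below end with the elementary estimate
\begin{equation}\label{integral}
\int_0^d\min\Bigl(n,\frac K{d-\tau}\Bigr)\,\mathrm d\tau\le K(1+\log N)\le2K\log N\qquad(K\ge1).
\end{equation}

\subsection{The upper bound}

\begin{mypropo}\label{upper}
We have $\E\rank\widetilde M_n\le n\Phi_B(d)+3\sqrt{N\log N}$.
\end{mypropo}

\begin{proof}
Fix $x$ attaining the minimum in \eqref{formula}. Put $\lambda=\sqrt{(\log N)/N}\le1$ and
\[
U(\tau)=\frac1\lambda\,\E\log\int_0^1\exp\bigl(\lambda f_{G_\tau}(\tau,x,y)\bigr)\,\mathrm dy .
\]
By \eqref{ends}, $U(0)\le n\Phi_B(d)$ and $U(d)=\E\rank\widetilde M_n$.

For fixed $G$ and $\tau<d$, let $w(y)$ be the probability density on $[0,1]$ proportional to $e^{\lambda f_G(\tau,x,y)}$, and let $\langle\cdot\rangle$ denote integration against $w$. Then
\[
U'(\tau)=\E\Bigl[\frac1n\sum_{i,j}\frac1\lambda\log\langle e^{\lambda h_{ij}}\rangle+\langle\partial_\tau f_G\rangle\Bigr]_{G=G_\tau}.
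\]
Since $e^a\le1+a+a^2$ on $[0,1]$, we have $\lambda^{-1}\log\langle e^{\lambda h_{ij}}\rangle\le\langle h_{ij}\rangle+\lambda$. For fixed $G$, Lemma~\ref{pin}(b) shows that $\hat x$ is increasing and $\hat y$ is decreasing in the pair $(S_{Dx},T_{Dy}^c)$. Harris's inequality gives $\E_{\rm pin}[\hat x\hat y]\le\bar x\bar y$. Together with \eqref{df} and \eqref{jump}, this yields
\[
U'(\tau)\le n\lambda+n\,\E\bigl\langle(\bar x-x)(\bar y-y)\bigr\rangle .
\]
By \eqref{df}, $w'=\lambda nD(\bar x-x)w$. Integrating by parts,
\[
\lambda nD\bigl\langle(\bar x-x)(\bar y-y)\bigr\rangle=\bigl[w\,(\bar y-y)\bigr]_{y=0}^{y=1}-\langle\partial_y\bar y\rangle+1\le1,
\]
because $0\le\bar y\le1$ and $\bar y$ is nondecreasing in $y$. We also have $(\bar x-x)(\bar y-y)\le1$. Hence $U'(\tau)\le n\lambda+\min(n,1/(\lambda D))$, and \eqref{integral} gives
\[
U(d)-U(0)\le\lambda N+2\lambda^{-1}\log N=3\sqrt{N\log N}.\qedhere
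\]
\end{proof}

\subsection{The lower bound}
The next lemma shows that the random values $\hat x,\hat y$ at one point control the deterministic function $\Psi$ on two entire quadrants.

\begin{mylem}\label{tangent}
Fix $\tau\in[0,d)$ and $(x,y)\in[0,1]^2$, and let $\hat x,\hat y$ be evaluated at $(x,y)$ with $G=G_\tau$. With probability at least $1-1/N$, every $(x',y')\in[0,1]^2$ with $(x'-x)(y'-y)\le0$ satisfies
\[
\Psi(\tau,x',y')\le\Psi(\tau,x,y)+nD\bigl[(\hat x-x)(\hat y-y)-(x'-\hat x)(y'-\hat y)\bigr]+8L .
\]
\end{mylem}

\begin{proof}
Put $R(x',y')=r_{G_\tau}(S_{Dx'},T_{Dy'})$, so that $\Psi(\tau,x',y')=\E R(x',y')-nDx'y'$. After expanding the products, the assertion becomes
\begin{equation}\label{plane}
\E R(x',y')\le\E R(x,y)+nD\bigl[\hat y\,(x'-x)+\hat x\,(y'-y)\bigr]+8L .
\end{equation}
First fix one point with $x'\ge x$ and $y'\le y$. By Lemma~\ref{pin}(b),
\begin{align*}
|Y_{G_\tau}(S_s,T_{Dy})|&\le n\hat y\qquad\text{for } s\ge Dx,\\
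|X_{G_\tau}(S_{Dx'},T_t)|&\ge n\hat x\qquad\text{for } t\le Dy .
\end{align*}
Apply Lemma~\ref{conc}(b) twice, conditionally on $G_\tau$ and on the pins of the other type. Outside an event of probability $2N^{-10}$,
\begin{align*}
R(x',y)-R(x,y)&\le nD\hat y\,(x'-x)+L,\\
R(x',y)-R(x',y')&\ge nD\hat x\,(y-y')-L .
\end{align*}
Each value of $R$ is a function of the membership indicators of $G_\tau$ and of two sets of pins. Their means sum to at most $3N$, and each indicator changes $R$ by at most $1$, by Lemma~\ref{pin}. So Lemma~\ref{conc}(a) shows that $R(x,y)$ and $R(x',y')$ are within $L$ of their expectations, outside a further event of probability $2N^{-10}$. This proves \eqref{plane} at the chosen point, with $4L$ in place of $8L$. The case $x'\le x$, $y'\ge y$ follows by exchanging rows and columns.

Now take a union bound over the admissible points of the grid $(x,y)+N^{-1}\mathbb Z^2$. The total failure probability is at most $4(N+1)^2N^{-10}\le1/N$. Any admissible point can be rounded towards $(x,y)$ to an admissible grid point. Both sides of \eqref{plane} are $N$-Lipschitz in each of $x'$ and $y'$, so the rounding costs at most $4\le4L$.
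\end{proof}

\begin{mylem}\label{ridge}
There is a compact connected set $\Gamma\subset[0,1]^2$ that contains $(0,1)$ and $(1,0)$ and satisfies $\min_\Gamma F_B=\Phi_B(d)$.
\end{mylem}

\begin{proof}
Let $\Gamma$ be the set of $(x,y)$ such that $y$ maximizes $F_B(x,\cdot)$ on $[0,1]$. It is compact, and $\min_\Gamma F_B=\Phi_B(d)$ by definition. By \eqref{df} with $\tau=0$ and $G=\emptyset$, we have $\partial_yF_B=d(\bar x-x)$. This is nonnegative for $x=0$ and nonpositive for $x=1$, so $\Gamma$ contains both corners.

Since $\bar x$ is nonincreasing in $y$, the function $F_B(x,\cdot)$ is concave. Hence every vertical section of $\Gamma$ is a nonempty interval. If $\Gamma$ were the disjoint union of two nonempty compact sets, each section would lie in one of them. Their projections would then split $[0,1]$ into two disjoint nonempty closed sets, which is impossible.
\end{proof}

\begin{mypropo}\label{lower}
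We have $\E\rank\widetilde M_n\ge n\Phi_B(d)-18L\log N$.
\end{mypropo}

\begin{proof}
Take $\Gamma$ from Lemma~\ref{ridge} and let $m(\tau)=\min_\Gamma\Psi(\tau,\cdot,\cdot)$. By \eqref{ends}, $m(0)=n\Phi_B(d)$ and $m(d)=\E\rank\widetilde M_n$. By \eqref{dPsi}, $m$ is $n$-Lipschitz.

Let $\tau\in(0,d)$ be a point of differentiability of $m$, and let $(x,y)\in\Gamma$ attain $m(\tau)$. This point is deterministic. The function $\Psi(\cdot,x,y)-m$ is nonnegative and vanishes at $\tau$, so
\begin{equation}\label{mprime}
m'(\tau)=n\,\E\bigl[(\hat x-x)(\hat y-y)\bigr].
\end{equation}
We claim that on the event of Lemma~\ref{tangent},
\begin{equation}\label{claim}
nD(\hat x-x)(\hat y-y)\ge-8L .
\end{equation}
There is nothing to prove unless the product is negative. Suppose first that $\hat x>x$ and $\hat y<y$. The rectangle $Q=[\hat x,1]\times[0,\hat y]$ contains $(1,0)$ and does not contain $(0,1)$. Since $\Gamma$ is connected, it meets the boundary of $Q$ relative to $[0,1]^2$. So there is $(x',y')\in\Gamma\cap Q$ with $x'=\hat x$ or $y'=\hat y$. This point has $x'>x$ and $y'<y$, and Lemma~\ref{tangent} gives
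\[
m(\tau)\le\Psi(\tau,x',y')\le m(\tau)+nD(\hat x-x)(\hat y-y)+8L,
\]
which is \eqref{claim}. If instead $\hat x<x$ and $\hat y>y$, use $Q=[0,\hat x]\times[\hat y,1]$ in the same way.

Off the event of Lemma~\ref{tangent}, the left side of \eqref{claim} is at least $-N$. Hence \eqref{mprime} gives $Dm'(\tau)\ge-8L-1\ge-9L$. Thus $m'(\tau)\ge-\min(n,9L/D)$ for almost every $\tau$, and \eqref{integral} completes the proof.
\end{proof}

\begin{myrem}
The set $\Gamma$ meets every horizontal segment of the square, so $\min_y\max_xF_B\ge\Phi_B(d)$. Applying this also to $B^\top$ gives equality. Thus \eqref{formula} is symmetric in rows and columns.
\end{myrem}

\section{Linear relations}\label{Relations}

In this section we assume $d\ge144$, so that $n\ge d\ge144$, and we put
\[
\kappa=\sqrt n\,de^{-d}+d^{-1/2}.
\]
A \emph{circuit} is a minimal linearly dependent set of rows of $M_n$. It carries a linear relation that is unique up to scaling, and all coefficients of this relation are nonzero.

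\subsection{Short relations}
When $B=0$, a column with exactly one altered entry in a set of rows prevents that set from being a circuit. A bias can cancel such an entry. The following proof shows that it can do so only in a limited number of columns, each of which can be recognized before its noise is exposed.

\begin{mylem}\label{short}
With probability at least $1-C\kappa$, every circuit with at most $1/(12q)$ elements is contained in $I_0$.
\end{mylem}

\begin{proof}
We may assume that $\kappa$ is smaller than a suitable absolute constant. By Markov's inequality, $\Pp(|I_0|>\sqrt n)\le\sqrt ne^{-d}\le\kappa$.

Fix $K\subset[n]$ with $1\le k=|K|\le1/(12q)$. Condition on the rows outside $K$, let $I$ be the set of untouched rows among them, and suppose that $|I|\le\sqrt n$. Let $\mathcal E_K$ be the event that no row of $K$ is untouched and that $v^\top M_n=0$ for some $v$ with $K\subset\supp v\subset K\cup I$. If $|I_0|\le\sqrt n$ and a circuit $\mathcal C$ violates the lemma, then $\mathcal E_K$ occurs for $K=\mathcal C\setminus I_0$.

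Let $Z_j=\sum_{i\in K}\delta_{ij}$, and let $c_j$ be the $j$th column of $B_{K\cup I,[n]}$. Call $j$ \emph{new} if
\[
c_j\notin\operatorname{span}\{c_l:\ l<j,\ Z_l=0\}.
\]
Whether $j$ is new is determined by $Z_1,\dots,Z_{j-1}$. The vectors $c_j$ with $j$ new and $Z_j=0$ are linearly independent, so there are at most $k+\sqrt n$ of them.

On $\mathcal E_K$ we have $\sum_jZ_j\ge k$. Moreover, $v$ annihilates every $c_l$ with $Z_l=0$, and hence every $c_j$ with $j$ not new. For such $j$ we get $\sum_{i\in K}v_i\delta_{ij}\xi_{ij}=0$, and therefore $Z_j\ne1$.

Put $u=\max(kq,n^{-1/2})\le1/12$ and $\gamma=u/(kq)\ge1$. Define nonnegative weights
\[
W_j=\begin{cases}\gamma^{Z_j}-u\one_{Z_j=0}&\text{if $j$ is new},\\[2pt] \gamma^{Z_j}\one_{Z_j\ne1}&\text{otherwise}.\end{cases}
\]
The $Z_j$ are independent binomial variables. In both cases,
\[
\E[W_j\mid Z_1,\dots,Z_{j-1}]=(1-p)^k\bigl((1+u/k)^k-u\bigr)\le(1-p)^ke^{u^2}.
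\]
Thus $\E\prod_jW_j\le e^{-dk+nu^2}$. On $\mathcal E_K$ we have $\prod_jW_j\ge\gamma^k(1-u)^{k+\sqrt n}$. Since $1-u\ge e^{-2u}$, Markov's inequality gives
\[
\Pp(\mathcal E_K)\le\gamma^{-k}\exp\bigl(-dk+nu^2+2u\sqrt n+2uk\bigr)\le\gamma^{-k}e^{-dk+6dku+k+3}.
\]
In the last step we used $u\sqrt n\le nu^2\le1+2dku$. As $\binom nk\gamma^{-k}\le(enq/u)^k\le(2ed/u)^k$, the sets $K$ of size $k$ contribute at most
\[
e^3\bigl(2e^2\,d\,u^{-1}e^{-d+6du}\bigr)^k .
\]
If $u\le1/d$, the expression in parentheses is at most $2e^8\sqrt n\,de^{-d}$. If $1/d<u\le1/12$, it is at most $2e^2d^2e^{-d/2}$. In both cases it is at most $C\kappa$, and summing over $k\ge1$ proves the lemma.
\end{proof}

\begin{mylem}\label{medium}
There is an absolute constant $c_{\ref{medium}}\in(0,1/2)$ such that, with probability at least $1-Ce^{-cn}$, there is no circuit of size $k$ with $1/(12q)\le k\le c_{\ref{medium}}n$.
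\end{mylem}

\begin{proof}
If $K$ is a circuit of size $k$, then $(M_n)_{K,J}$ has rank $k-1$ for some set $J$ of $k-1$ columns. Fix $K$ and $J$ and expose this submatrix. It determines the relation $v$ up to scaling, and $v$ must have support $K$. By Lemma~\ref{anti}(a), each remaining column is annihilated by $v$ with probability at most $39/40$, independently. The probability in question is therefore at most
\[
\sum_{1\le k\le c_{\ref{medium}}n}\binom nk\binom n{k-1}\Bigl(\frac{39}{40}\Bigr)^{n-k+1}\le n\Bigl(\frac e{c_{\ref{medium}}}\Bigr)^{2c_{\ref{medium}}n}\Bigl(\frac{39}{40}\Bigr)^{n/2}.
\]
This is at most $Ce^{-cn}$ if $c_{\ref{medium}}$ is small enough.
\end{proof}

\subsection{Long relations}
Write $X=X_{M_n}(\emptyset,\emptyset)$ and $Y=Y_{M_n}(\emptyset,\emptyset)$. The following is a form of Koml\'os's argument that uses no symmetry between the rows.

\begin{mylem}\label{long}
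Suppose that $\mathbb F$ has characteristic zero. Then
\[
\Pp\bigl(|X|>c_{\ref{medium}}n,\ |Y|>c_{\ref{medium}}n\bigr)\le Cd^{-1/2}.
\]
\end{mylem}

\begin{proof}
By Markov's inequality, the probability is at most
\[
\frac1{c_{\ref{medium}}n}\sum_{i=1}^n\Pp\bigl(i\in Y,\ |X|>c_{\ref{medium}}n\bigr).
\]
Fix $i$, condition on the other rows, and let $V$ be the kernel of the matrix that they form. Since $\mathbb F$ is infinite, we can choose $w\in V$ whose support contains the support of every vector of $V$. If $i\in Y$, then $\ker M_n=V$, so $\supp w=X$ and row $i$ annihilates $w$. When $|\supp w|>c_{\ref{medium}}n$, Lemma~\ref{anti}(b) shows that row $i$ annihilates $w$ with probability at most $Cd^{-1/2}$.
\end{proof}

\section{Proof of main results}\label{Main}

\begin{proof}[Proof of Theorem~\ref{A}]
Propositions~\ref{replace}, \ref{upper} and \ref{lower} give
\[
-18L\log N-3\sqrt N\le\E\rank M_n-n\Phi_B(d)\le3\sqrt{N\log N},
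\]
where $L=C_{\ref{conc}}\sqrt{N\log N}$. Changing one $\delta_{ij}$ changes $\rank M_n$ by at most one, and $pn^2\le N$. By Lemma~\ref{conc}(a), $\rank M_n$ is within $L$ of its expectation with probability at least $1-N^{-10}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
Let $I,J$ be as in the definition of $\rho_B(\alpha,\beta)$. Counting the members of a fixed row basis of $B$ that fall in $I$ shows that $\E\rank B_{I,[n]}\ge\alpha\theta n$. Given $I$, the same argument for columns gives $\E[\rank B_{I,J}\mid I]\ge\beta\rank B_{I,[n]}$. Hence $\rho_B(\alpha,\beta)\ge\theta\alpha\beta$, with equality for diagonal $B$. Insert this into \eqref{formula} and apply Theorem~\ref{A}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}]
We may assume $d\ge144$, since otherwise the bound is trivial for $C_{\ref{B}}\ge12$. The vectors in the left kernel of $M_n$ that are supported in $I_0$ form a space of dimension $\nu_{\rm row}$, and similarly for columns. So $\corank M_n\ge\max(\nu_{\rm row},\nu_{\rm col})$ always.

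Apply Lemmas~\ref{short} and \ref{medium} to $M_n$ and to $M_n^\top$. Since $n\ge d$, all four conclusions hold with probability at least $1-C\kappa$. Suppose that they hold and that $\corank M_n>\max(\nu_{\rm row},\nu_{\rm col})$. Then some vector of the left kernel is not supported in $I_0$, so some row outside $I_0$ belongs to a circuit. This circuit has more than $c_{\ref{medium}}n$ elements, all of which lie in $Y$. Hence $|Y|>c_{\ref{medium}}n$, and in the same way $|X|>c_{\ref{medium}}n$. By Lemma~\ref{long}, this has probability at most $Cd^{-1/2}\le C\kappa$.
\end{proof}

\end{document}
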